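# Capacity Threshold for Regression Over Convex Classes With Strongly Mixing Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Learning rates for dependent samples are commonly derived from two hypotheses: a bound $\log\mathcal N_2(\epsilon)\le c_p\epsilon^{-p}$ on empirical covering numbers, and β-mixing. We determine when β-mixing can be weakened to strong (α-) mixing for convex hypothesis classes. The critical exponent is $p=1$. For $p<1$, every convex class is learnable from geometrically strongly mixing, non-identical samples at the i.i.d. rate $m^{-2/(2+p)}$, up to a logarithmic factor. For $p=1$, the uniform law of large numbers and empirical risk minimization can fail. For $p>1$, there is an $l^1$-coefficient ball on which no algorithm has smaller worst-case risk than the zero function, at any sample size. More precisely, an entropy bound $H(\epsilon)$ guarantees the uniform law under strong mixing if and only if $\liminf_{\epsilon\to0}\epsilon H(\epsilon)=0$, and it admits unlearnable classes as soon as $\epsilon H(\epsilon)\to\infty$.

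**INDEX TERMS** Coefficient-based hypothesis class, empirical covering number, learning rate, minimax risk, strong mixing.

## I. INTRODUCTION

In regression one estimates a conditional mean from finitely many observations. Let $X$ be a measurable space and $\mathcal F$ a class of measurable functions from $X$ to $[-1,1]$. We observe $z_i=(x_i,y_i)$, $1\le i\le m$, where $|y_i|\le1$ and $\mathbb E(y_i|x_i)=f_\rho(x_i)$ for an unknown $f_\rho\in\mathcal F$. An estimator $f_z$ is judged by $\|f_z-f_\rho\|_{\rho_X}^2$, its squared error in $L^2(\rho_X)$ for an unknown probability measure $\rho_X$. The classes produced by norm or $l^q$-coefficient regularization, $q\ge1$, are convex, and their size is usually measured as follows.

**Definition 1:** Let $N(\mathcal F,Q,\epsilon)$ be the least number of closed balls of radius $\epsilon$ in $L^2(Q)$ that cover $\mathcal F$. Let $\mathcal N_2(\mathcal F,\epsilon)$ be its supremum over all empirical measures $Q=\frac1k\sum_{i\le k}\delta_{t_i}$, and put $H_{\mathcal F}(\epsilon)=\log\mathcal N_2(\mathcal F,\epsilon)$. The *capacity assumption* with exponent $p$ is
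$$H_{\mathcal F}(\epsilon)\le c_p\epsilon^{-p},\qquad \epsilon>0.\tag{1}$$

**Definition 2:** Let $\sigma_i^j$ be the σ-algebra generated by $z_i,\dots,z_j$. The strong mixing coefficients are
$$\alpha(k)=\sup_j\ \sup_{A\in\sigma_1^j,\ B\in\sigma_{j+k}^\infty}|P(A\cap B)-P(A)P(B)|.$$
They are dominated by the β-mixing coefficients $\beta(k)=\sup_j\mathbb E\sup_{B\in\sigma_{j+k}^\infty}|P(B|\sigma_1^j)-P(B)|$.

Guo, Ye and Cai [1] obtained rates for $l^q$-coefficient regularization with β-mixing samples and drifting marginals. They imposed (1) on the unit ball of a reproducing kernel Hilbert space (RKHS). They chose β-mixing as a compromise, on the grounds that strong mixing is easier to verify but yields little. We ask whether this is a limitation of the proofs or of learning itself.

Under β-mixing, independent blocks transfer the i.i.d. theory [2], [3]. For example, blocking and the results of [4] give the rate $(\log m/m)^{2/(2+p)}$ for stationary, geometrically β-mixing samples and every $p\in(0,2)$. Sharper analyses under β-mixing appear in [5], [6].

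Under strong mixing, the available results use bracketing or entropy in stronger norms [7]–[9], or an RKHS given in advance [10], [11]. Adams and Nobel [12] proved a uniform law for VC classes along each fixed ergodic process, without a rate. These works do not decide what (1) implies under strong mixing.

We allow the marginal distributions to drift, as in [1].

**Definition 3:** Fix $c_0\ge0$ and a sequence $a=(a(k))$. A sample sequence as above, together with $\rho_X$, is *admissible* if $\alpha(k)\le a(k)$ for all $k$ and
$$\big|\mathbb E(f-g)^2(x_i)-\|f-g\|_{\rho_X}^2\big|\le c_0/i,\qquad f,g\in\mathcal F,\ i\ge1.\tag{2}$$
With the unlabelled suprema taken over admissible sequences, put
$$R_m(\mathcal F,a)=\inf_{f_z}\sup\mathbb E\|f_z-f_\rho\|_{\rho_X}^2,\qquad U_m(\mathcal F,a)=\sup\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|.$$
The infimum is over all estimators, which may be randomized and need not belong to $\mathcal F$.

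Condition (2) holds for identical marginals. It also holds, for some $c_0$, if $\mathcal F$ is bounded in a Hölder space and the marginals converge exponentially in its dual, which is the drift model of [1].

Section II states the results. Sections III–V contain the upper estimates and Section VI the two counterexamples. The proofs are completed in Section VII, and Section VIII lists what remains open.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

**Theorem 4:** Let $a$ be any positive sequence tending to zero.

(i) If $\mathcal F$ is convex and $\liminf_{\epsilon\to0}\epsilon H_{\mathcal F}(\epsilon)=0$, then $U_m(\mathcal F,a)\to0$ and $R_m(\mathcal F,a)\to0$. Empirical risk minimization is uniformly consistent.

(ii) There is a convex class with $H_{\mathcal F}(\epsilon)\le C/\epsilon$ such that, for every $m$, $U_m(\mathcal F,a)\ge1$ and some empirical risk minimizer has worst-case risk at least $1$.

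(iii) Let $\omega\ge1$ be any function with $\omega(\epsilon)\to\infty$ as $\epsilon\to0$. There are a countable set $X$ and a kernel $K:X\times X\to\{0,\pm1\}$ whose $l^1$-coefficient ball
$$\mathcal F=\Big\{\sum_{j=1}^k c_jK(\cdot,t_j):\ k\in\mathbb N,\ t_j\in X,\ \sum_j|c_j|\le1\Big\}$$
satisfies $H_{\mathcal F}(\epsilon)\le C\omega(\epsilon)/\epsilon$ and $R_m(\mathcal F,a)=1$ for every $m$.

In (ii) and (iii), $C$ is absolute, the class does not depend on $a$, and the samples are noiseless and identically distributed. The kernel in (iii) is not a Mercer kernel.

For $p<1$, strong mixing costs at most a logarithmic factor.

**Theorem 5:** Let $\mathcal F$ be convex and satisfy (1) with $0<p<1$. Let $a(k)=e^{-ck}$ with $c>0$. Then
$$R_m(\mathcal F,a)\le C\Big(\frac{\log^2m}{m}\Big)^{2/(2+p)},\qquad m\ge2,$$
where $C$ depends only on $p,c_p,c,c_0$.

The exponent is optimal even for independent samples, as Hölder balls of smoothness $1/p$ on $[0,1]$ show [13].

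**Corollary 6:** Let $H\ge0$ be a function and let $a$ be as in Theorem 4. Then $U_m(\mathcal F,a)\to0$ for every convex class with $H_{\mathcal F}\le H$ near zero if and only if $\liminf_{\epsilon\to0}\epsilon H(\epsilon)=0$. In particular, (1) guarantees this uniform law if and only if $p<1$.

The estimator for Theorem 5 is a skeleton estimator in the sense of [4], with a sample dependent hypothesis space. For large $m$ put
$$\epsilon_m=(\log^2m/m)^{1/(2+p)},\qquad \ell=\lceil\log^2m\rceil.$$
Let $I_1$ consist of the multiples of $\ell$ in $(m/4,m/2]$ and $I_2$ of the integers in $(3m/4,m]$. Write $n_1,n_2$ for their sizes and $Q_1$ for the empirical measure of $(x_i)_{i\in I_1}$.

By Proposition 8 below, $\mathcal F$ has a countable uniformly dense subclass. Scan it in a fixed order, keeping each function whose $L^2(Q_1)$ distance from all those already kept exceeds $2\epsilon_m$. At most $M=\lfloor\exp(c_p\epsilon_m^{-p})\rfloor$ functions are kept, and they form a $2\epsilon_m$-net of $\mathcal F$ in $L^2(Q_1)$. List them, with repetitions, as $f_1,\dots,f_M$. Let $f_z$ minimize $\sum_{i\in I_2}(f_j(x_i)-y_i)^2$ over this list.

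Define
$$\xi_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2,\qquad \Delta(f)=\|f-f_\rho\|_{\rho_X}^2,\qquad \Delta_z(f)=\frac1{n_2}\sum_{i\in I_2}\xi_f(z_i).$$
The *hypothesis error* and the *sample error* are
$$\mathcal H=\min_j\Delta(f_j),\qquad \mathcal S=\max_j\big\{|\Delta_z(f_j)-\Delta(f_j)|-\tfrac12\Delta(f_j)\big\}.$$
Since $\frac12\Delta(f_z)-\mathcal S\le\Delta_z(f_z)\le\frac32\mathcal H+\mathcal S$, we have
$$\|f_z-f_\rho\|_{\rho_X}^2\le3\mathcal H+4\mathcal S.\tag{3}$$

Strong mixing does not allow the two parts of the sample to be coupled with independent copies. Instead, we show that convexity and $p<1$ force $\mathcal F$ into an RKHS ball, and we decouple in that space. The algorithm does not need to know the space.

## III. ESTIMATES FOR THE HYPOTHESIS CLASS

In Sections III–V, $\mathcal F$ is convex and constants depend only on $p,c_p,c,c_0$. The class $\mathcal G=\frac12(\mathcal F-\mathcal F)$ is symmetric and convex, and $H_{\mathcal G}\le2H_{\mathcal F}$.

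The volume arguments below are of a classical kind. Compare [14], which relates entropy exponents to volumes and ellipsoids in a fixed Hilbert space, and the determinant method in [15]. The separation argument comes from factorization theory [16].

**Lemma 7:** Let $Q$ be an empirical measure, and let $g_1,\dots,g_k\in\mathcal G$ have Gram determinant $\tau^{2k}$ in $L^2(Q)$, with $\tau>0$. Then $H_{\mathcal G}(\epsilon)\ge k$ for $\epsilon\le\tau/(6\sqrt k)$.

*Proof:* The absolutely convex hull of the $g_j$ has $k$-dimensional volume $(2\tau)^k/k!\ge(2\tau/k)^k$. A ball of radius $\epsilon$ meets their span in a set of volume at most $(\epsilon\sqrt{2\pi e/k})^k$. The ratio is at least $(12/\sqrt{2\pi e})^k\ge e^k$. ■

**Proposition 8:** If $\liminf_{\epsilon\to0}\epsilon H_{\mathcal F}(\epsilon)=0$, then $\mathcal F$ is totally bounded in the uniform norm.

*Proof:* Otherwise $\mathcal F$ contains infinitely many functions at mutual uniform distances greater than some $2\delta>0$. Fix $k$ and $\eta>0$. Given points $t_1,\dots,t_{j-1}$, two of these functions differ by at most $2\eta$ at each of them. Half their difference is a function $g_j\in\mathcal G$ with $|g_j(t_i)|\le\eta$ for $i<j$, and $|g_j(t_j)|>\delta$ at some point $t_j$. For small $\eta$,
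$$|\det(g_j(t_i))_{i,j\le k}|\ge\delta^k-k!\,\eta\ge(\delta/2)^k.$$
Apply Lemma 7 to the empirical measure of $t_1,\dots,t_k$, for which $\tau\ge\delta/(2\sqrt k)$. As $k$ is arbitrary, $2H_{\mathcal F}(\epsilon)\ge\lfloor\delta/(12\epsilon)\rfloor$ for all $\epsilon$. This contradicts the hypothesis. ■

**Proposition 9:** If (1) holds with $p<1$, there are a separable Hilbert space, a measurable map $x\mapsto b_x$ into its unit ball, and vectors $w_f$ with $\|w_f\|\le C$, such that
$$f(x)=\langle w_f,b_x\rangle,\qquad f\in\mathcal F,\ x\in X.$$

*Proof:* Fix an empirical measure $Q$. Having chosen $g_1,\dots,g_{j-1}$, let $d_j$ be the supremum over $\mathcal G$ of the $L^2(Q)$ distance to their span. Choose $g_j\in\mathcal G$ at distance at least $d_j/2$, stopping if $d_j=0$. The $d_j$ are nonincreasing, so Lemma 7 applies with $\tau\ge d_k/2$. Together with (1), it gives
$$d_k\le Ck^{1/2-1/p}.$$

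Let $(\phi_j)$ be the Gram–Schmidt orthonormalization of $(g_j)$. Each $g\in\mathcal G$ equals $\sum_j\hat g_j\phi_j$ on the support of $Q$, and $\sum_{j\ge i}\hat g_j^2\le d_i^2$. Hence
$$\sum_jj^{1/p}\hat g_j^2\le\frac1p\sum_ii^{1/p-1}d_i^2\le C\sum_{i\ge1}i^{-1/p}=:A<\infty.$$
Put $K_Q=A\sum_jj^{-1/p}\phi_j\otimes\phi_j$ and $B=A\sum_{j\ge1}j^{-1/p}$. By the Cauchy–Schwarz inequality, in the positive semidefinite order on the support of $Q$,
$$g\otimes g\preceq K_Q\quad(g\in\mathcal G),\qquad\int K_Q(x,x)\,dQ\le B.\tag{4}$$

Now let $S\subset X$ be finite. The diagonals of the matrices on $S$ that dominate every $g\otimes g$ form a nonempty convex set. Suppose this set misses $\{d\in\mathbb R^S:\max d<3B\}$. Separation then gives a probability measure $Q_0$ on $S$ under which every such diagonal has integral at least $3B$. This contradicts (4) for an empirical measure $Q\ge Q_0/2$ with support $S$.

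So every finite set carries a dominating matrix with entries bounded by $3B$. By compactness of $[-3B,3B]^{X\times X}$, there is such a kernel on all of $X$. The unit ball of its RKHS contains $\mathcal G$. Since $\mathcal F\subset f_0+2\mathcal G$ for any $f_0\in\mathcal F$, adding one coordinate for $f_0$ and rescaling gives the representation.

Finally, restrict to the closed span of the $w_f$ for $f$ in a countable uniformly dense subclass, and project $b_x$ onto this span. Then $b_x$ is weakly measurable with separable range, hence measurable. The remaining $w_f$ are obtained as weak limits. ■

## IV. ESTIMATES FOR THE HYPOTHESIS AND DRIFT ERROR

In Sections IV and V the assumptions of Theorem 5 hold and $m$ is large. We use two known inequalities.

**Lemma 10 ([17, Lemma 2.2]):** Let $U,V$ be bounded random vectors in a separable Hilbert space, measurable with respect to $\sigma_1^j$ and $\sigma_{j+k}^\infty$ respectively. Then
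$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le15\,\alpha(k)\|U\|_\infty\|V\|_\infty.$$

**Lemma 11 ([18, Theorem 7.7.1]):** Let $Y_i$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose that $\|Y_i\|\le v$, $\|\sum\mathbb EY_i^2\|\le v$ and $\operatorname{tr}\sum\mathbb EY_i^2\le dv$. Then
$$P\Big(\Big\|\sum Y_i\Big\|>t\Big)\le8(d+1)e^{-3t^2/(8v)},\qquad 2\sqrt v\le t\le1.$$

This form follows from the matrix statement in [18] by raising the top eigenvalue of the variance bound to $v$ and using finite rank approximation.

**Proposition 12:** $\mathbb E\mathcal H\le C\epsilon_m^2$.

*Proof:* Put $\lambda=\epsilon_m^2\ge1/m$, and define
$$\hat T=\frac1{n_1}\sum_{i\in I_1}b_{x_i}\otimes b_{x_i},\qquad T=\mathbb E\hat T,\qquad W=(T+\lambda)^{-1/2},$$
$$Y_i=\frac1{n_1}W\big(b_{x_i}\otimes b_{x_i}-\mathbb E\,b_{x_i}\otimes b_{x_i}\big)W,\qquad \Sigma=\sum_{i\in I_1}Y_i=W(\hat T-T)W.$$
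Let $\Sigma'$ be the sum of independent copies of the $Y_i$. Let $v=1/(n_1\lambda)$, which is at most $m^{-p/4}$. Then
$$\|Y_i\|\le v,\qquad\sum\mathbb EY_i^2\preceq vWTW,\qquad\operatorname{tr}WTW\le m,\qquad\|Y_i\|_{HS}\le2m/n_1.$$
Fix $r=1+\lceil24/p\rceil$. Lemma 11 with $t=m^{-p/16}$ and the inequality $\operatorname{tr}\Sigma'^{2r}\le\|\Sigma'\|_{HS}^2\|\Sigma'\|^{2r-2}$ give
$$\mathbb E\operatorname{tr}\Sigma'^{2r}\le4m^{2-p(r-1)/8}+8(m+1)(2m)^{2r}e^{-3m^{p/8}/8}\le C/m.$$

To compare $\Sigma$ with $\Sigma'$, replace the $Y_i$ by their copies one at a time, beginning with the last. At the step for $Y_i$, condition on the copies already inserted. The sum $A$ of the other terms then depends only on observations at least $\ell$ steps earlier.

Expand $\operatorname{tr}(A+Y_i)^{2r}$ into $4^r$ words. The two unmixed words keep their expectations. After a cyclic rotation, a mixed word has the form
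$$\operatorname{tr}(A_1B_1\cdots A_hB_h)=\big\langle A_1\otimes\cdots\otimes A_h,\ \Pi(B_1\otimes\cdots\otimes B_h)\big\rangle.$$
Here the $A_j$ are positive powers of $A$, the $B_j$ are positive powers of $Y_i$, operators are viewed as 2-tensors, and $\Pi$ cyclically shifts the $2h$ tensor factors. The product of the two norms is at most $(2m)^{2r}$. By Lemma 10, all the replacements together change the expectation by at most $15m\,4^r(2m)^{2r}e^{-c\ell}\le C/m$.

Markov's inequality now gives $\|\Sigma\|\le\frac12$ outside an event of probability $C/m$. When $\|\Sigma\|\le\frac12$, we have $T\preceq2\hat T+\lambda$. Evaluating at $w_f-w_g$ and using (2) for the drift, we obtain
$$\|f-g\|_{\rho_X}^2\le2\|f-g\|_{L^2(Q_1)}^2+C\lambda+4c_0/m\qquad\text{for all }f,g\in\mathcal F.$$
Some $f_j$ is within $2\epsilon_m$ of $f_\rho$ in $L^2(Q_1)$, so $\mathcal H\le C\epsilon_m^2$ in this case. On the exceptional event, $\mathcal H\le4$. ■

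## V. ESTIMATES FOR THE SAMPLE ERROR

**Lemma 13 ([19, Theorem 2]):** Let $\zeta_1,\dots,\zeta_n$, $n\ge2$, be centered, bounded by $B$, and strongly mixing with $\alpha(k)\le e^{-ck}$. Put $v^2=\max_i\big(\operatorname{Var}\zeta_i+2\sum_{j>i}|\operatorname{Cov}(\zeta_i,\zeta_j)|\big)$. There are $C_1,C_2$, depending only on $c$, such that
$$\log\mathbb Ee^{t\sum\zeta_i}\le\frac{C_2t^2(nv^2+B^2)}{1-C_1tB\log^2n},\qquad0<t<\frac1{C_1B\log^2n}.$$

**Proposition 14:** $\mathbb E\mathcal S\le C\epsilon_m^2$.

*Proof:* First fix $f\in\mathcal F$. We have $|\xi_f|\le4$, $|\xi_f|\le4|f-f_\rho|$ and $\mathbb E\xi_f(z_i)=\mathbb E(f-f_\rho)^2(x_i)$. By (2),
$$|\mathbb E\Delta_z(f)-\Delta(f)|\le C/m,\qquad\mathbb E\xi_f(z_i)^2\le C(\Delta(f)+1/m)\quad(i\in I_2).$$
Bound covariances by the Cauchy–Schwarz inequality at lags up to $c^{-1}\log m$, and by $64\alpha(k)$ at larger lags $k$. For the centered variables $\xi_f(z_i)-\mathbb E\xi_f(z_i)$, $i\in I_2$, this gives $v^2\le C(\Delta(f)+1/m)\log m$.

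Take $t=c_1/\log^2m$ with $c_1$ small, and put
$$\Phi_\pm(f)=tn_2\big\{\pm(\Delta_z(f)-\Delta(f))-\tfrac12\Delta(f)\big\}.$$
Since $t\log m\to0$, Lemma 13 yields
$$\mathbb Ee^{\Phi_\pm(f)}\le C\qquad\text{for every fixed }f\in\mathcal F.\tag{5}$$

We extend (5) to the random functions $f_j$. By Proposition 9,
$$\xi_f(x,y)=\langle w_f\otimes w_f,b_x\otimes b_x\rangle-2\langle w_f,yb_x\rangle+2yf_\rho(x)-f_\rho(x)^2.$$
Thus $\Phi_\pm(f)=\langle U_f,V_\pm\rangle$, where $U_f=(w_f\otimes w_f,w_f,1,\Delta(f))$ has norm at most $C$. The vector $V_\pm$ depends only on $(z_i)_{i\in I_2}$ and has norm at most $Ctm$.

Let $V'_\pm$ be a copy of $V_\pm$ independent of the sample. The sets $I_1$ and $I_2$ are at least $m/4$ apart. Apply Lemma 10 to the $k$-th tensor powers of $U_{f_j}$ and $V_\pm$, divide by $k!$, and sum over $k$. This gives
$$\big|\mathbb Ee^{\langle U_{f_j},V_\pm\rangle}-\mathbb Ee^{\langle U_{f_j},V'_\pm\rangle}\big|\le15\exp\big(-cm/4+Cm/\log^2m\big)\le1.$$
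The second expectation is at most $C$, by conditioning on $f_j$ and using (5). Jensen's inequality now gives
$$\mathbb E\mathcal S\le\frac1{tn_2}\log\sum_{j,\pm}\mathbb Ee^{\Phi_\pm(f_j)}\le\frac{\log(CM)}{tn_2}\le C\epsilon_m^{-p}\,\frac{\log^2m}m=C\epsilon_m^2.\qquad■$$

## VI. ESTIMATES FROM BELOW

In this section $C$ is absolute and $0<\epsilon<1$. Both counterexamples live on a disjoint union $X=\bigsqcup_{n\ge2}X_n$ of finite sets, and functions on $X_n$ are extended by zero. Both use expanders of large girth. Expansion makes $\alpha(k)$ small, while the local tree structure keeps the entropy small.

For each $n$ fix $D=D_n\ge16n^4$ such that $D-1$ is a prime congruent to $1$ modulo $4$. By [20], there are $D$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $D$, have modulus at most $2\sqrt D$. We call them *base graphs*. An *$n$-path* is a path with $n$ vertices. If the girth exceeds $n$, the first $n$ positions of the simple random walk form an $n$-path with probability at least $1-n/D$.

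### A. Two covering estimates

Let $S$ be a finite set of vertices of a rooted forest, and let $\chi:S\to[-1,1]$. For a vertex $t$, let $A_t$ consist of $t$ and its ancestors. We call the class on $S$ formed by $0$ and all the functions $\pm\chi1_{A_t}$ a *forest class*. The following facts are immediate.

- A forest class has at most $2|S|+1$ members.
- Forest classes on disjoint sets together form one forest class.
- The signed indicators of single points lie in a forest class. So does any family of functions bounded by $1$ with disjoint supports: make each support a chain.
- If a path has ends $s,t$ and highest vertex $u$, then $1_{A_s}+1_{A_t}-1_{A_u}-1_{A_u}$ is the indicator of the path with $u$ removed.

We say that a class *has order $r$ on $S$* if its restriction to $S$ lies in a sum of $r$ forest classes.

**Lemma 15:** If $\mathcal C$ has order $r$ on $S$, its absolutely convex hull $\mathcal B$ satisfies $\log N(\mathcal B,Q,\epsilon)\le Cr^2/\epsilon$ for every probability measure $Q$ on $S$.

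*Proof:* Consider sets $A_t$ whose pairwise symmetric differences have mass greater than $2\delta$. All but at most one have a shortest segment, starting at $t$ and going upward, of mass greater than $\delta$. These segments are disjoint, since a shared vertex would make the symmetric difference have mass at most $2\delta$. So there are at most $1+1/\delta$ such sets.

A forest class therefore has $L^2(Q)$ covering numbers at most $7\epsilon^{-2}$. The convex hull theorem of Ball and Pajor [21], in the form [22, Theorem 2.6.9], states that a class bounded by $1$ with covering numbers at most $A\epsilon^{-V}$ has a convex hull of entropy at most $C_{A,V}\epsilon^{-2V/(V+2)}$. For $V=2$ this is $C/\epsilon$. Cover each of the $r$ hulls at radius $\epsilon/r$. ■

**Lemma 16:** For each $\theta\in(0,1)$ there is $\eta\in(0,1)$ with the following property, for all $Q$ and $\epsilon$. Let $Y$ be a finite set in which at most $\eta/\epsilon$ points have $Q$-mass greater than $\eta\epsilon$. Let $\mathcal L(Y)$ be the class of functions supported on $Y$ with $\sum_x|h(x)|\le1$. Then
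$$\log N(\mathcal L(Y),Q,\theta\epsilon)\le\theta/\epsilon.$$

*Proof:* Ignore points of mass zero. Round $h(x)$ toward zero to $k_x\theta^2\epsilon^2/Q(x)$ with $k_x\in\mathbb Z$. The squared error is at most $\sum_x|h(x)|\theta^2\epsilon^2\le\theta^2\epsilon^2$.

With $s_x=2Q(x)/(\theta^3\epsilon)$, the integers satisfy $\sum|k_x|/s_x\le\theta/(2\epsilon)$. The logarithm of the number of such vectors is at most
$$\frac\theta{2\epsilon}+\sum_x\varphi(s_x),\qquad\text{where }\varphi(s)=\log\sum_{k\in\mathbb Z}e^{-|k|/s}.$$
The function $\varphi$ is increasing, and $\varphi(s)/s\to0$ both as $s\to0$ and as $s\to\infty$. Choose $0<s_0<s_1$ with $\varphi(s)\le\theta^4s/8$ outside $(s_0,s_1)$. The terms with $s_x\notin(s_0,s_1)$ sum to at most $\theta/(4\epsilon)$. If $\eta\le\theta^3s_0/2$, the others sum to at most $\eta\varphi(s_1)/\epsilon$, which is at most $\theta/(4\epsilon)$ for small $\eta$. ■

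### B. A class of critical capacity

We take indicators of paths in an expander and merge vertices at widely separated rates, so that only one rate matters at any given accuracy. The use of widely separated layer sizes is borrowed from Pyber, Rödl and Szemerédi [23].

Fix $n$, and let $\eta$ be given by Lemma 16 for $\theta=2^{-n}/n$. Take a base graph of girth greater than $n$ with vertices $1,\dots,N$, where $N\ge n^2$. Form its random $L$-fold lift: replace each vertex by a fibre of $L$ vertices, and each edge by an independent uniform perfect matching between two fibres. By Friedman's theorem [24], with probability tending to one as $L\to\infty$, all new eigenvalues have modulus at most $(2D\sqrt{D-1})^{1/2}+o(1)$. The nontrivial eigenvalues of the walk on the lift then have modulus at most $2D^{-1/4}\le1/n$.

We will choose integers $1=w_0\le w_1\le\dots\le w_N$, and then a large common multiple $L$. Divide the fibre over $u$ into fixed cells of size $w_u$. Let $\Gamma_j$ be the multigraph obtained from the lift by contracting each cell over a vertex $u<j$. Its balls of radius $n$ have at most $B_j=2(Dw_{j-1})^n$ vertices. Put $\eta_j=\eta^2/(2B_j^2)$.

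We claim that there is $\delta_j>0$, depending only on $N,w_{j-1},\eta_j$, such that with probability tending to one
$$\text{every set of }s\le\delta_jL\text{ vertices of }\Gamma_j\text{ spans at most }(1+\eta_j)s\text{ edges.}\tag{6}$$
Indeed, let $w=w_{j-1}$ and $r=\lceil(1+\eta_j)s\rceil$. For small $\delta_j$, the expected number of violating sets of size $s$ is at most
$$\binom{NL}s\binom{w^2s^2}r\Big(\frac2L\Big)^r\le\Big[eN(2ew^2)^2(s/L)^{\eta_j}\Big]^s.$$
Choose $\delta_j$ so that the bracket is at most $\frac12$. The sum over $s$ then tends to zero by dominated convergence.

Choose successively $w_j\ge2NB_j/(\eta^2\delta_j)$. Then fix a lift that satisfies the eigenvalue bound and satisfies (6) for all $j$. Let $X_n$ be the set of all cells. For each lift of an $n$-path of the base graph, take the indicator of the set of cells it visits. These indicators form the class $\mathcal P_n$. Each is supported on $n$ points, at most one over each base vertex.

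**Proposition 17:** The absolutely convex hull $\mathcal B_1$ of $\{1\}\cup\bigcup_n\mathcal P_n$ satisfies $H_{\mathcal B_1}(\epsilon)\le C/\epsilon$.

*Proof:* Fix $Q$, $\epsilon$ and $n$. We find a set $Y_n\subset X_n$ as in Lemma 16 such that $\mathcal P_n$ has order $11$ on $X_n\setminus Y_n$.

Let $j$ be the largest index with $L/w_j>\eta/(2N\epsilon)$. If there is none, take $Y_n=X_n$. Otherwise there are at most $\eta/(2\epsilon)$ cells over vertices $u>j$. Let $S$ be the set of cells over vertices $u<j$ with mass greater than $\eta\epsilon$. Then
$$|S|\le\frac1{\eta\epsilon}<\frac{2NL}{\eta^2w_j}\le\frac{\delta_jL}{B_j}.$$

Let $\Omega$ be the subgraph of $\Gamma_j$ induced on the vertices within distance $n$ of $S$. Apply (6) to the union of those components of $\Omega$ that have more edges than vertices. It follows that deleting at most $\eta_jB_j|S|$ edges leaves a spanning tree and at most one further edge in each component. At most $\eta_jB_j^2|S|\le\eta/(2\epsilon)$ vertices lie on $n$-paths through a deleted edge. Remove these from $S$, obtaining $S'$.

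Let $X_n\setminus Y_n$ consist of $S'$ and the cells over $j$. Then $Y_n$ has at most $\eta/\epsilon$ points of mass greater than $\eta\epsilon$.

A member of $\mathcal P_n$ comes from an $n$-path of $\Gamma_j$. If this path meets $S'$, it lies in $\Omega$ and avoids the deleted edges. It is therefore a union of at most two disjoint paths in the spanning forest. Each of these needs five forest terms, and the possible point over $j$ needs one more. This gives order $11$.

On the finitely many blocks charged by $Q$, the class $\mathcal B_1$ thus lies in the sum of three classes: the constants in $[-1,1]$, the hull of a class of order $11$, and $\sum_nn\mathcal L(Y_n)$. By Lemma 16, the last has entropy at most $1/\epsilon$ at radius $\sum_n2^{-n}\epsilon\le\epsilon$. Lemma 15 gives $\log N(\mathcal B_1,Q,3\epsilon)\le C/\epsilon$. ■

### C. A class that no algorithm can learn

To defeat every algorithm, we need many targets that share an observed path and a test input but disagree at that input. Their overlaps must remain locally tree-like. We obtain them from a theorem of Otto. For a group $G$ generated by $E$, let $G_I$ be the subgroup generated by $I\subset E$. A *coset* will mean a set of the form $gG_I$.

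**Lemma 18 ([25]):** For every finite set $E$ and every $k\ge3$, there is a finite group $G$ having the elements of $E$ as distinct involutive generators, such that:

(a) $G_I\cap G_J=G_{I\cap J}$ for all $I,J\subset E$;

(b) there is no cyclic sequence of cosets $C_1,\dots,C_r$, $3\le r\le k$, with $C_i\cap C_{i+1}\ne\emptyset$ and $C_{i-1}\cap C_i\cap C_{i+1}=\emptyset$ for all $i$.

We need the following consequence, also noted in [25]. Let $S$ be a family of at most $k$ cosets, and let $S(g)$ be the subfamily of those containing $g$. By (a), a nonempty intersection of cosets is a coset. By (b) with $r=3$ and induction, pairwise intersecting cosets have a common element. By (b) with $r\ge4$, the intersection graph of $S$ is chordal.

The hypergraph $\{S(g)\}$ is thus conformal and chordal, so it has the running intersection property [26]. Listing repeated and nonmaximal edges last, we get an enumeration $g_1,g_2,\dots$ of $G$ in which each $j>1$ has an index $i(j)<j$ with
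$$S(g_j)\cap\bigcup_{i<j}S(g_i)\subset S(g_{i(j)}).\tag{7}$$

Let $\psi:\mathbb N\to\mathbb N$ be nondecreasing and unbounded, with $\psi(k)\le k^{1/4}$. For each $n$, make the following choices in order.

1. Choose $k_n\ge3$ with $\psi(k_n)\ge n+2$, and put $R=nk_n^2$.
2. Choose a base graph of girth greater than $R$ whose vertex set $V$ satisfies $|V|\ge4n^2D^R$.
3. Choose $k_n'\ge k_n$ with $\psi(k'_n)\ge|V|$.
4. Let $E$ be the set of triples $e=(\pi_e,v_e,l_e)$, where $\pi_e$ is an $n$-path, $v_e$ is a vertex at distance greater than $R$ from $\pi_e$, and $1\le l_e\le n$. Let $G$ be given by Lemma 18 for $E$ and $k'_n$.

For $u\in V$ put $J_u=\{e:u\in\pi_e\}$ and $I_u=J_u\cup\{e:u=v_e\}$. For $g\in G$ define
$$x_g(u)=(u,gG_{I_u}),\qquad y_g(u)=\chi(u,gG_{J_u}),$$
where $\chi$ assigns a sign $\pm1$ to each pair $(u,gG_{J_u})$. Let $X_n$ be the set of all points $x_g(u)$. Let $f_g$ equal $y_g(u)$ at $x_g(u)$ for each $u\in V$, and zero elsewhere. Let $\mathcal C$ consist of all the $f_g$ for all $n$, and let $\mathcal B_2$ be its absolutely convex hull.

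**Proposition 19:** The signs $\chi$ can be chosen so that the following holds for every $m\le n$ and every estimator. Let $(u_i)$ be the stationary walk on the base graph. For some $g\in G$, the sample $z_i=(x_g(u_i),y_g(u_i))$ gives
$$\mathbb E\|f_z-f_g\|_{\rho_X}^2\ge1-2/n,$$
where $\rho_X$ is the law of $x_g(u_1)$.

*Proof:* Draw $g\in G$ and a test vertex $v$ uniformly, independently of each other and of the walk. Call the outcome *good* if $u_1,\dots,u_n$ form a path $\pi$ at distance greater than $R$ from $v$. This has probability at least $1-n/D-2nD^R/|V|\ge1-1/n$.

For a good outcome, let $\Lambda$ be the subgroup generated by the $n$ triples $(\pi,v,l)$. It lies in $G_{J_u}$ for every $u\in\pi$, and in $G_{I_v}$. Replacing $g$ by $gh$ with $h\in\Lambda$ therefore changes neither the sample nor the test input $x_g(v)$. Any prediction $t$ satisfies
$$\frac1{|\Lambda|}\sum_{h\in\Lambda}(t-y_{gh}(v))^2\ge1-\bar y^2,\qquad\text{where }\bar y=\frac1{|\Lambda|}\sum_{h\in\Lambda}y_{gh}(v).$$

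By Lemma 18(a), $\Lambda\cap G_{J_v}$ is trivial, so the cosets $ghG_{J_v}$, $h\in\Lambda$, are distinct. For independent uniform signs, $\bar y^2$ thus has mean $1/|\Lambda|\le1/n$. Fix signs for which $\mathbb E(\bar y^21_{\rm good})\le1/n$. This choice does not involve the estimator. The risk averaged over $g$ is then at least $1-2/n$. ■

**Proposition 20:** The class $\mathcal C$ has order $8\psi(k)$ on every set $S$ of at most $k$ points.

*Proof:* Forest classes on different blocks combine, so assume $S\subset X_n$. If $k>k'_n$, each $f_g$ is a sum of $|V|\le\psi(k)$ signed point indicators. Assume from now on that $k\le k_n'$.

*Overlap of two targets.* Let $g\ne h$. By Lemma 18(a), there is a smallest set $I\subset E$ with $g^{-1}h\in G_I$, and it is nonempty. Hence
$$W:=\{u:x_g(u)=x_h(u)\}=\bigcap_{e\in I}(\pi_e\cup\{v_e\}).$$
By the girth condition, $W_0=\bigcap_{e\in I}\pi_e$ is a path or is empty. On $W_0$ we have $y_g=y_h$. A vertex of $W\setminus W_0$ equals some $v_e$, so it is at distance greater than $R$ from the rest of $W$. Among any three vertices of $W$, two lie on a common $n$-path. Thus $|W\setminus W_0|\le2$, and also $|W|\le n+1$.

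*New and old points.* View $S$ as a family of cosets and enumerate $G$ as in (7). On $S$, the function $f_{g_j}$ is supported on $S(g_j)$. Split this set into its new points, which lie in no earlier $S(g_i)$, and its old points, which form $S(g_j)\cap S(g_{i(j)})$. The restrictions to the new points have disjoint supports, so they lie in one forest class. There are at most $n+1$ old points. This gives order $n+2$, which suffices if $k>k_n$.

*The case $k\le k_n$.* Let $U\subset V$ be the projection of $S$. Let $T$ be the union of $U$ and all paths with at most $n$ vertices that join two vertices of $U$. It has at most $R$ vertices, so it is a forest whose components have diameter less than $R$.

Take a copy $T_j$ of $T$ for each $j$, in which the vertex $u$ represents the point $x_{g_j}(u)$. For the pair $(g_j,g_{i(j)})$, let $\pi_j$ be the smallest subpath of $W_0$ containing $W_0\cap U$, and let $Z_j=(W\setminus W_0)\cap U$. Both lie in $T$. Successively glue $T_j$ to $T_{i(j)}$ along $\pi_j\cup Z_j$.

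The path $\pi_j$ and the points of $Z_j$ lie in different components of $T$. Each component of $T_j$ is therefore attached along a connected subgraph or not at all, and the result is a forest $\tilde T$. Only vertices representing the same point are identified. By (7), every point of $S$ is represented by exactly one vertex of $\tilde T$.

Label the two ends of each edge of $T_j$ with the values of $y_{g_j}$. Identified edges lie in $W_0$, so their labels agree. Root $\tilde T$, and let $\chi_0(x)$ be the label at $x$ of the edge from $x$ to its parent, with $\chi_0=0$ at roots.

The old points of $S(g_j)$ are exactly the points of $S$ in the copy of $\pi_j\cup Z_j$. On the copy of $\pi_j$ we have $f_{g_j}=\chi_0$, except possibly at the highest vertex. The path without that vertex needs four forest terms. That vertex and $Z_j$ need at most three, and the new points need one. The total is eight. ■

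**Proposition 21:** With $k(\epsilon)=\lceil C\epsilon^{-8}\rceil$ for a suitable absolute constant $C$,
$$H_{\mathcal B_2}(\epsilon)\le C\psi(k(\epsilon))^2/\epsilon.$$

*Proof:* By Proposition 20, $\mathcal C$ has at most $(2k+1)^{8k^{1/4}}$ restrictions to any $k$ points. Let $Q'$ be the empirical measure of $k$ independent draws from $Q$. Symmetrization and Hoeffding's maximal inequality give
$$\mathbb E\sup_{f,g\in\mathcal C}\Big|\int fg\,d(Q'-Q)\Big|\le C\sqrt{k^{-3/4}\log(2k+1)}\le Ck^{-1/4}.$$
For $k=k(\epsilon)$, some $Q'$ makes the supremum at most $\epsilon^2/8$. Squared distances between members of $\mathcal B_2$ then differ by at most $\epsilon^2/2$ under $Q$ and $Q'$.

Cover $\mathcal B_2$ in $L^2(Q')$ at radius $\epsilon/4$, using Lemma 15 and Proposition 20. Move the centers into $\mathcal B_2$, which at most doubles the radius. The new centers form an $\epsilon$-cover in $L^2(Q)$. ■

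## VII. ESTIMATES FOR THE TOTAL ERROR

*Proof of Theorem 5:* For large $m$, insert Propositions 12 and 14 into (3). The remaining values of $m$ are absorbed in the constant. ■

*Proof of Theorem 4:* For (i), note that any fixed function $h$ bounded by $B$ satisfies
$$\operatorname{Var}\Big(\frac1m\sum_{i\le m}h(z_i)\Big)\le\frac{B^2}m\Big(1+8\sum_{k<m}a(k)\Big)\to0.$$
By Proposition 8, $\mathcal F$ has finite uniform nets of every radius. Hence $U_m\to0$.

The same argument applies to $\{\xi_f\}$, since $\|\xi_f-\xi_g\|_\infty\le4\|f-g\|_\infty$. Together with (2), it gives
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i\le m}\xi_f(z_i)-\Delta(f)\Big|\to0,$$
uniformly over admissible sequences. Any estimator that minimizes the empirical error over $\mathcal F$ to within $o(1)$ is therefore uniformly consistent.

For (ii) and (iii), fix $m$ and take $n\ge m$. The walks in Section VI are stationary and reversible, and their nontrivial eigenvalues have modulus at most $1/n$. By the Markov property, they and their pointwise images satisfy $\alpha(k)\le n^{-k}$. Concatenate independent runs of length $m$. This preserves the marginals, the law of the first $m$ observations and the bound on $\alpha(k)$, and it makes $\alpha(k)=0$ for $k\ge m$. The resulting sequences are admissible for all large $n$.

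For (ii), take $\mathcal F=\mathcal B_1$, whose entropy is bounded in Proposition 17. Let $x_i$ be the cell occupied by the walk on the lift, and let $y_i=1$, so that $f_\rho=1$. With probability at least $1-n/D$, some $f\in\mathcal P_n$ equals $1$ on the whole sample. Every such $f$ has $\int f\,d\rho_X\le n/N\le1/n$. It minimizes the empirical error, while its deviation and its risk are both at least $1-1/n$. Let $n\to\infty$.

For (iii), put
$$\psi(k)=\Big\lfloor\min\Big\{k^{1/4},\ \inf_{\epsilon<1:\,k(\epsilon)\ge k}\sqrt{\omega(\epsilon)}\Big\}\Big\rfloor.$$
This function is nondecreasing and unbounded, and $\psi(k(\epsilon))^2\le\omega(\epsilon)$. Enumerate the countable class $\mathcal C$ as $\{K(\cdot,t):t\in X\}$, so that $\mathcal F=\mathcal B_2$. Proposition 21 gives the entropy bound. Proposition 19 gives $R_m\ge1-2/n$ for all large $n$, and the zero estimator gives $R_m\le1$. ■

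*Proof of Corollary 6:* Sufficiency is Theorem 4(i). If $\liminf\epsilon H(\epsilon)>0$, then for small $\delta>0$ the class $\delta\mathcal B_1$ has entropy at most $C\delta/\epsilon\le H(\epsilon)$ near zero. It satisfies $U_m\ge\delta$ for every $m$. ■

## VIII. CONCLUSIONS

For convex classes, the range $0<p<2$ of the capacity assumption splits at $p=1$. Below this value, geometric strong mixing gives the i.i.d. exponent, even with drifting marginals. Above it, the preference for β-mixing in [1] reflects a real obstruction. For slowly growing $\omega$, the ball in Theorem 4(iii) is learnable at rate $m^{-2/3+o(1)}$ from stationary, geometrically β-mixing samples, yet its minimax risk under strong mixing never decreases.

For the uniform law the criterion is exact. For learning by arbitrary algorithms, one boundary case is not settled here. When $H_{\mathcal F}(\epsilon)$ has order exactly $1/\epsilon$, empirical risk minimization can fail, but we do not know whether some other algorithm always succeeds. We also do not know the optimal power of the logarithm in Theorem 5.
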